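\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\N{\mathbb{N}}
\def\T{\mathbb{T}}
\def\Sph{\mathbb{S}}
\def\rP{\mathbb{P}}
\def\sD{{\mathsf D}}
\def\sK{{\mathsf K}}
\def\sU{{\mathsf U}}
\def\sX{{\mathsf X}}
\def\bu{{\bf u}}
\def\by{{\bf y}}
\def\ug{\underline{\gamma}}

\theoremstyle{remark}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}
\sloppy
\title{Existence of Optimal Team Policies Is Highly Undecidable When Observations May Be Noiseless}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we show that no algorithm, and no condition expressible in first-order arithmetic, determines whether a team has an optimal policy once noiseless observations are allowed. We first construct static teams with two agents, finite action sets, and a fixed information structure for which existence is $\Sigma^1_1$-complete. For any static information structure with an uninformed agent and Cantor action sets, we prove that the costs admitting an optimal policy form either the whole space or a non-Borel set. We then establish $\Sigma^1_1$-completeness for a family of two-stage linear quadratic Gaussian (LQG) teams with thirteen agents, some noiseless links, and a cost that is strictly convex in the actions. The teams in this family differ in one cost coefficient and have the same, explicitly known, optimal cost.
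\end{abstract}

\section{Introduction}\label{sec1}

A team is a group of agents who share a cost function but act on different information. Radner \cite{Rad62} solved the static problem with linear observations, convex quadratic cost, and Gaussian uncertainty. Witsenhausen \cite{Wit68} showed that the dynamic LQG problem is of a different nature, since an action can also serve as a signal. Even the existence of an optimal policy then requires a separate argument.

Much work has gone into sufficient conditions for existence. Gupta, Y\"uksel, Ba\c{s}ar, and Langbort \cite{GYBL15} and Y\"uksel and Saldi \cite{YuSa17} used compactness of strategic measures. Saldi \cite{Sal20} placed a weak$^*$ topology on the policies of each agent. With it he obtained existence for static teams whose channels are dominated and continuous in total variation, and, by static reduction, for a class of dynamic teams. Y\"uksel \cite{Yuk20} showed that under a reduction to independent observations, continuity is needed only in the actions. Teams with common information are treated in \cite{Sal24}, and \cite{SaYu22} surveys the subject. On the other hand, an optimal policy may fail to exist when a signal of arbitrarily small amplitude can be read without error \cite{Bis73,SaAt74}. The question left by these results is where the boundary lies. For LQG teams, which are described by a few matrices, one might expect a necessary and sufficient condition in terms of those matrices.

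The complexity results that we know of concern a different question, namely whether a given level of performance can be reached. This is NP-complete for a discrete version of Witsenhausen's problem \cite{PaTs86}, NEXP-complete for finite decentralized Markov decision processes \cite{BGIZ02}, and undecidable for partially observed problems with an infinite horizon \cite{MHC03}. See also \cite{Net26} on the capacity of Gaussian networks.

In this paper, we prove that the expected condition does not exist. Existence is $\Sigma^1_1$-complete, that is, exactly as hard as deciding whether a computable tree has an infinite branch, in each of the following two one-parameter families.
\begin{itemize}
\item Static teams with two agents, finite action sets, and a piecewise constant cost. The state consists of a finite label and four angles, and the agents observe labels and integer combinations of the angles without noise (Theorem~\ref{main1}).
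\item Two-stage LQG teams with thirteen agents, fixed dimensions, rational matrices, a cost that is strictly convex in the actions, and some noiseless observations (Theorem~\ref{main3}).
\end{itemize}
Thus existence remains undecidable with an oracle for the halting problem, or for any finite iterate of it. In both families the optimal cost is known in advance, so the difficulty lies entirely in its attainment. If independent Gaussian noise of any positive variance is added to all observations, then every team in the second family has an optimal policy by \cite{Sal20}.

We also prove a dichotomy for every static information structure with an uninformed agent and Cantor action sets. Either all integrable costs that are continuous in the actions admit an optimal policy, or those that do form a non-Borel set (Theorem~\ref{main2}).

The proofs borrow several ideas. Completeness results were used to rule out characterizations by Harel \cite{Har86} and by Foreman, Rudolph, and Weiss \cite{FRW11}. Our static agents store integers as frequencies of oscillation. These are controlled by the linearity test of \cite{BLR93}, analyzed as in \cite{BCHKS96}, and by a multiplication test based on carries, which is a measurable relative of the cohomological encoding of quadratic equations in \cite{CKMVW14}. The passage to two agents is that of \cite{FRS94}. The LQG construction uses the optimality of linear coding over the Gaussian test channel \cite{Gob65,BaBa87}, together with an encoding of polynomial equations by unit vectors in the spirit of universality theorems for linkages \cite{KaMi02}.

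Section~\ref{sec2} gives the model and the results that we quote. Static teams are studied in Section~\ref{sec3} and LQG teams in Section~\ref{sec4}. Section~\ref{conc} contains concluding remarks.

\subsection{Notation and Conventions}

We let $\N=\{0,1,\ldots\}$. The circle $\T=\R/\Z$ is identified with $[0,1)$ and carries Lebesgue measure. For a real number $v$, $\{v\}$ is its fractional part and $\|v\|$ is its distance to $\Z$. We often use
\begin{align}
\int_\T \|k\alpha\|\,d\alpha=\tfrac14 \quad\text{for } k\in\Z\setminus\{0\}. \label{quarter}
\end{align}
For a function $f$ on $\T$, we put $\partial f(\alpha,\beta)\coloneqq f(\alpha)+f(\beta)-f(\alpha+\beta)$. The Euclidean norm is $|\cdot|$, and $\Sph$ is the unit sphere of $\R^3$. A \emph{tree} is a nonempty set of finite sequences in $\N$ that is closed under initial segments. Measurable always means Borel measurable.

\section{Model for Sequential Teams}\label{sec2}

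The state $x$ takes values in a Borel space $\sX$, has law $\rP$, and includes all noise variables. For $i=1,\ldots,N$, Agent~$i$ observes a measurable function $y_i$ of $(x,u_1,\ldots,u_{i-1})$ and takes the action $u_i=\gamma_i(y_i)\in\sU_i$, where $\gamma_i$ is measurable. The team is \emph{static} if the observations depend only on $x$. The cost of a policy $\ug=(\gamma_1,\ldots,\gamma_N)$ is $J(\ug)\coloneqq E[c(x,\bu)]$, and $J^*\coloneqq\inf_{\ug}J(\ug)$. The policy is \emph{optimal} if $J(\ug)=J^*$. Randomization has no effect on existence, since an optimal randomized policy remains optimal for almost every value of its random seed.

\begin{definition}\label{lqg}
In an \emph{LQG team}, $x$ is a standard Gaussian vector, the action spaces are Euclidean, and
\begin{align}
y_i=H_ix+\sum_{j<i}D_{ij}u_j,\qquad c(x,\bu)=|Fx+G\bu|^2, \nonumber
\end{align}
where $G$ is injective. It is a \emph{two-stage} team if $D_{ij}=0$ for all $j\geq2$.
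\end{definition}

\subsection{Auxiliary Results}

We first record the LQG case of the known existence theory; see also \cite[Section~6]{GYBL15}. Injectivity of $G$ gives the coercivity required in \cite{Sal20}, and the added noise gives positive continuous channel densities.

\begin{theorem}[{\cite[Section~IV]{Sal20}}]\label{aux1}
Add to each observation of an LQG team a Gaussian vector with positive definite covariance, these vectors being independent of each other and of $x$. Then the resulting team has an optimal policy.
\end{theorem}

A set $A\subset\N$ is $\Sigma^1_1$ if there are trees $T_n$ such that the relation $\sigma\in T_n$ is decidable and
\begin{align}
n\in A \iff T_n \text{ has an infinite branch}. \label{tree}
\end{align}
It is \emph{$\Sigma^1_1$-complete} if, in addition, every $\Sigma^1_1$ set is its preimage under a computable map. A set is \emph{arithmetical} if it is definable in first-order arithmetic. An analytic subset of a Polish space is \emph{complete analytic} if every analytic subset of $\N^\N$ is its preimage under a continuous map. Such a set is not Borel.

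\begin{theorem}[{\cite[Chapter~16]{Rog67}, \cite[Theorem~27.1]{Kec95}}]\label{aux2}
There exist $\Sigma^1_1$-complete sets, and none of them is arithmetical. In the space of all trees with the product topology, the trees with an infinite branch form a complete analytic set.
\end{theorem}

The next result is the Davis--Putnam--Robinson--Matiyasevich theorem. The form below follows from the usual one by naming the intermediate values in the evaluation of a polynomial.

\begin{theorem}[{\cite{Mat93}}]\label{aux3}
Every recursively enumerable set $R\subset\Z^3$ is the projection onto $(\lambda_0,\lambda_1,\lambda_2)$ of the set of integer solutions $(\lambda_0,\ldots,\lambda_L)$ of a finite system of equations of the forms
\begin{align}
\lambda_i=1,\qquad \lambda_i+\lambda_j=\lambda_k,\qquad \lambda_i\lambda_j=\lambda_k\lambda_l. \nonumber
\end{align}
\end{theorem}

\begin{theorem}[{\cite{Eke74}}]\label{aux4}
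Let $J$ be continuous and bounded below on a complete metric space with metric $d$. For each $\delta>0$ there is a point $\gamma$ that satisfies $J(\gamma)\leq\inf J+\delta$ and minimizes $J+\delta\, d(\,\cdot\,,\gamma)$.
\end{theorem}

We finish with a standard fact on Pexider's equation.

\begin{proposition}\label{aux5}
Let $f_1,f_2,f_3:\R^d\to\R^d$ be measurable with $f_1(v)+f_2(w)=f_3(v+w)$ for almost every $(v,w)$. Then $f_1$ is almost everywhere equal to an affine map.
\end{proposition}

\begin{proof}
For each $h$, we have $f_1(v+h)-f_1(v)=f_2(w+h)-f_2(w)$ for almost every $(v,w)$. Hence both sides equal a constant $B(h)$ almost everywhere. The map $B$ is additive, and it is continuous because translation is continuous in measure on bounded sets. So $B$ is linear. Since $f_1-B$ is invariant almost everywhere under each translation, it is constant almost everywhere.
\end{proof}

\section{The Existence Problem for Static Teams}\label{sec3}

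\subsection{Arithmetic with Finitely Many Actions}

Let $Q\coloneqq4096$ and $\sD\coloneqq\{0,1/Q,\ldots,(Q-1)/Q\}$. We write $[v]\coloneqq\lfloor Q\{v\}\rfloor/Q\in\sD$. An integer $\lambda$ will be represented by the function $\alpha\mapsto[\lambda\alpha]$.

\begin{lemma}\label{blr}
If $f:\T\to\T$ is measurable and $\iint\|\partial f\|^2\leq\eta^2$, then $\int\|f(\alpha)-\lambda\alpha\|\,d\alpha\leq2\eta$ for some $\lambda\in\Z$.
\end{lemma}

\begin{proof}
We use $8\|v\|^2\leq1-\cos2\pi v\leq2\pi^2\|v\|^2$. The Fourier coefficients of $\Phi\coloneqq e^{2\pi\mathrm{i}f}$ satisfy
\begin{align}
\sum_k|\hat\Phi(k)|^2\,\mathrm{Re}\,\hat\Phi(k)=\iint\cos(2\pi\,\partial f)\geq1-2\pi^2\eta^2. \nonumber
\end{align}
Since $\sum_k|\hat\Phi(k)|^2=1$, some $\lambda$ has $\mathrm{Re}\,\hat\Phi(\lambda)\geq1-2\pi^2\eta^2$. Therefore $8\int\|f(\alpha)-\lambda\alpha\|^2d\alpha\leq2\pi^2\eta^2$, and the Cauchy--Schwarz inequality gives the claim.
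\end{proof}

We call a measurable $f:\T\to\sD$ \emph{nearly additive} if $\|\partial f\|\leq2/Q$ almost everywhere. By Lemma~\ref{blr} and (\ref{quarter}), there is then a unique integer $\lambda$, the \emph{frequency} of $f$, with
\begin{align}
\int\|f(\alpha)-\lambda\alpha\|\,d\alpha\leq4/Q. \label{freq}
\end{align}
If $f$ depends measurably on a parameter, then so does its frequency. The function $[\lambda\alpha]$ is nearly additive with frequency $\lambda$.

Regarding the values of $f$ as real numbers in $[0,1)$, we define the \emph{carry} $C_f(\alpha,\beta)$ as the integer nearest to $\partial f(\alpha,\beta)$, with ties rounded down. Note that $|C_f|\leq2$. Carries allow us to compare products of frequencies at a precision that does not depend on their size.

\begin{proposition}\label{product}
Let $f_1,\ldots,f_4$ be nearly additive with frequencies $\lambda_1,\ldots,\lambda_4$. For measurable $h:\T^2\to\sD$, consider the inequalities
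\begin{align}
&\|h(\alpha,\beta)+h(\alpha,z)-h(\alpha,\beta+z)\|\leq2/Q, \label{p1}\\
&\|C_{f_1}(\alpha,\beta)f_2(z)-C_{f_3}(\alpha,\beta)f_4(z) \nonumber\\
&\qquad-h(\alpha,z)-h(\beta,z)+h(\alpha+\beta,z)\|\leq5/Q. \label{p2}
\end{align}
\begin{itemize}
\item[(i)] If some $h$ satisfies both almost everywhere on $\T^3$, then $\lambda_1\lambda_2=\lambda_3\lambda_4$.
\item[(ii)] If $\lambda_1\lambda_2=\lambda_3\lambda_4$ and $f_j(\alpha)=[\lambda_j\alpha]$ for all $j$, then some $h$ satisfies both everywhere.
\end{itemize}
\end{proposition}

\begin{proof}
(i): By (\ref{p1}), $h(\alpha,\cdot\,)$ is nearly additive for almost every $\alpha$. Let $\kappa(\alpha)$ be its frequency. For $j=1,3$, let $\ell_j(\alpha)$ be the real number nearest to $f_j(\alpha)$ that is congruent to $\lambda_j\alpha$ modulo $1$, again with ties rounded down. Then $\partial\ell_j$ is integer valued, and $\iint|\partial f_j-\partial\ell_j|\leq12/Q$ by (\ref{freq}). By Markov's inequality, $C_{f_1}=\partial\ell_1$ and $C_{f_3}=\partial\ell_3$ outside a set of measure at most $48/Q$. Define the real function
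\begin{align}
\rho\coloneqq\lambda_2\ell_1-\lambda_4\ell_3-\kappa. \nonumber
\end{align}
Outside the exceptional set, $\partial\rho$ equals the integer $\lambda_2C_{f_1}-\lambda_4C_{f_3}-\partial\kappa$. Integrating (\ref{p2}) in $z$ and applying (\ref{freq}) to its five terms, we obtain for almost every such $(\alpha,\beta)$
\begin{align}
\int\|\partial\rho(\alpha,\beta)\,z\|\,dz\leq\frac5Q+(2+2+3)\frac4Q<\frac14. \nonumber
\end{align}
By (\ref{quarter}), $\partial\rho=0$ outside a set of measure at most $48/Q$.

For each $\xi\in\R$, the function $\xi\rho$ modulo $1$ therefore satisfies Lemma~\ref{blr} with $\eta^2=12/Q$. Hence there is an integer $k_\xi$ with
\begin{align}
\int\|\xi\rho(\alpha)-k_\xi\alpha\|\,d\alpha\leq2\sqrt{12/Q}<\tfrac18. \nonumber
\end{align}
By dominated convergence, $\int\|(\xi'-\xi)\rho\|\to0$ as $\xi'\to\xi$. In view of (\ref{quarter}), $k_\xi$ is locally constant, and so $k_\xi=k_0=0$. Now average the last display over $\xi\in[0,\Xi]$ and let $\Xi\to\infty$. The average of $\|\xi\rho(\alpha)\|$ tends to $1/4$ wherever $\rho(\alpha)\neq0$. Thus $\rho$ vanishes on a set of measure at least $1/2$. But $\rho(\alpha)\equiv(\lambda_1\lambda_2-\lambda_3\lambda_4)\alpha$ modulo $1$, which forces $\lambda_1\lambda_2=\lambda_3\lambda_4$.

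\noindent(ii): The number $\kappa(\alpha)\coloneqq\lambda_2\{\lambda_1\alpha\}-\lambda_4\{\lambda_3\alpha\}$ is an integer. Put $h(\alpha,z)\coloneqq[\kappa(\alpha)z]$, so that (\ref{p1}) holds. We have
\begin{align}
C_{f_j}(\alpha,\beta)=\{\lambda_j\alpha\}+\{\lambda_j\beta\}-\{\lambda_j(\alpha+\beta)\}\in\{0,1\}, \nonumber
\end{align}
and so $\partial\kappa=\lambda_2C_{f_1}-\lambda_4C_{f_3}$. Modulo $1$, the expression in (\ref{p2}) is then a sum of at most five rounding errors, each smaller than $1/Q$.
\end{proof}

\subsection{Undecidability of the Existence of Team-Optimal Policies}\label{static}

Fix a $\Sigma^1_1$ set $A$ and trees $T_n$ as in (\ref{tree}). We may assume that each $T_n$ has nodes of every length. Indeed, prefix $0$ to all its nodes and, for each $j\geq1$, add the sequences $(j,\ldots,j)$ of length at most $j$.

Code the pairs $(j,\sigma)$, where $j\in\N$ and $\sigma$ is a finite sequence, by integers in a computable way, with $(0,\emptyset)$ coded by $0$. Let $R\subset\Z^3$ consist of the triples
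\begin{align}
\bigl(1,(j,\emptyset),(j+1,\emptyset)\bigr)\quad\text{and}\quad\bigl(0,(j,\sigma),(j,\sigma')\bigr), \nonumber
\end{align}
where $\sigma'\in T_j$ extends $\sigma$ by one term. An \emph{$n$-run} is a finite or infinite sequence $q_0=0,q_1,\ldots$ with
\begin{align}
(1_{\{k\leq n\}},q_{k-1},q_k)\in R\quad\text{for } k\geq1. \nonumber
\end{align}
It counts up to $n$ and then follows a branch of $T_n$. Hence arbitrarily long $n$-runs exist for every $n$, and an infinite one exists if and only if $n\in A$.

Represent $R$ by a system as in Theorem~\ref{aux3}. A \emph{family of tables} consists of a measurable function $f_j:\T^2\to\sD$ for each variable $\lambda_j$, and a measurable function $h_e:\T^3\to\sD$ for each product equation $e$. The first argument of a table is denoted by $t$ and is suppressed in (T1)--(T4) below. Given $\tau\in(0,1]$, we subject the tables to the following tests at a point $(t,\alpha,\beta,z)\in\T^4$.
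\begin{itemize}
\item[(T1)] For each $j$: $\|\partial f_j(\alpha,\beta)\|\leq2/Q$.
\item[(T2)] For each equation $\lambda_i=1$: $f_i(\alpha)=[\alpha]$. For each equation $\lambda_i+\lambda_j=\lambda_k$: $\|f_i(\alpha)+f_j(\alpha)-f_k(\alpha)\|\leq2/Q$.
\item[(T3)] For each equation $e$ of the form $\lambda_i\lambda_j=\lambda_k\lambda_l$: the two tests (\ref{p1}) and (\ref{p2}) for $f_i,f_j,f_k,f_l,h_e$.
\item[(T4)] $f_0(\alpha)=[\alpha]$ if $t\geq\tau$, and $f_0(\alpha)=0$ otherwise.
\item[(T5)] $f_1(t,\alpha)=f_2(2t,\alpha)$ if $t<1/2$, and $f_1(t,\alpha)=0$ otherwise.
\end{itemize}
Each test reads at most eleven table entries, and by repeating entries we make this number exactly eleven. The test (T5) always reads $f_2(2t,\alpha)$ and ignores it when $t\geq1/2$. At each point, a test accepts a nonempty subset of $\sD^{11}$.

We now define the team. The state is $x=(\theta,i,t,\alpha,\beta,z)$, where the test $\theta$, the index $i\in\{1,\ldots,11\}$, and the four angles are independent and uniform. Agent~1 observes everything except $i$ and chooses $u_1\in\sD^{11}$. Agent~2 observes the name of the table and the arguments of the $i$th entry read by $\theta$, and chooses $u_2\in\sD$. The cost $c_\tau(x,u_1,u_2)$ is $0$ if $\theta$ accepts $u_1$ and the $i$th coordinate of $u_1$ equals $u_2$. Otherwise it is $1$.

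\begin{theorem}\label{main1}
For every $n\in\N$, the team above with cost $c_{2^{-n}}$ has $J^*=0$, and it has an optimal policy if and only if $n\in A$.
\end{theorem}

\begin{proof}
Let $q_0,\ldots,q_K$ be an $n$-run. For each $1\leq k\leq K$, extend $(1_{\{k\leq n\}},q_{k-1},q_k)$ to a solution $(\lambda_j)$ of the system. For $t\in[2^{-k},2^{1-k})$, put $f_j(t,\alpha)=[\lambda_j\alpha]$ and take $h_e(t,\cdot\,,\cdot\,)$ from Proposition~\ref{product}-(ii). For $t<2^{-K}$, set all tables to zero. These tables pass every test at every point with $t\geq2^{-K}$. If both agents report the table entries, then
\begin{align}
c_{2^{-n}}(x,\gamma_1(y_1),\gamma_2(y_2))=0\quad\text{whenever } t\geq2^{-K}. \label{approx}
\end{align}
Hence $J^*=0$. If $n\in A$, an infinite run gives a policy whose cost vanishes whenever $t>0$, and this policy is optimal.

Conversely, suppose $J(\ug)=0$, and regard $\gamma_2$ as a family of tables. Since Agent~1 does not observe $i$, its action almost surely agrees with all eleven entries. So the tables pass every test almost everywhere. By (T1), for almost every $t$ each $f_j(t,\cdot\,)$ has a frequency $\lambda_j(t)$. These frequencies solve the system. The equations $\lambda_i=1$ are immediate, the sums follow from (\ref{quarter}) and (\ref{freq}) because $14/Q<1/4$, and the products follow from Proposition~\ref{product}-(i). By (T4), for almost every $t$,
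\begin{align}
\bigl(1_{\{t\geq2^{-n}\}},\lambda_1(t),\lambda_2(t)\bigr)\in R. \nonumber
\end{align}
By (T5), $\lambda_1(t)=\lambda_2(2t)$ for almost every $t<1/2$, and $\lambda_1(t)=0$ for almost every $t\geq1/2$. Choose $t\in[1/2,1)$ such that these statements hold at all the points $2^{1-k}t$, $k\geq1$. Then $q_0=0$ and $q_k=\lambda_2(2^{1-k}t)$ form an infinite $n$-run, and so $n\in A$.
\end{proof}

\begin{remark}
In Theorem~\ref{main1} all spaces are compact and the observations are continuous functions of the state, so the channels are weakly continuous. For fixed labels and actions, the cost is constant on the cells of a finite rational grid, and a change on a null set makes it lower semi-continuous. Among the hypotheses of the static existence theorem in \cite{Sal20}, only those on the channels fail.
\end{remark}

\subsection{A Dichotomy for General Information Structures}

We next show that the difficulty is not peculiar to the information structure above. Consider any static information structure in which $y_N$ is constant, so that Agent~$N$ makes an open-loop decision. Let every action space be the Cantor set $\sK$. Since every nonempty compact metric space is a continuous image of $\sK$, any problem with compact metric action spaces can be posed in this way. We let the cost range over the separable Banach space $\mathcal{C}\coloneqq L_1(\rP,C(\sK^N))$ and write $J_c$ and $J_c^*$ to indicate the dependence on $c$.

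\begin{theorem}\label{main2}
In this setting, the set $\mathcal{S}$ of costs that admit an optimal policy contains a dense $G_\delta$ subset of $\mathcal{C}$. Either $\mathcal{S}=\mathcal{C}$, or $\mathcal{S}$ is complete analytic and hence not Borel.
\end{theorem}

\begin{proof}
Let $\varrho\leq1$ be a product metric on $\sK^N$. Modulo null sets, the policies form a complete separable metric space under $d(\ug,\ug')\coloneqq E[\varrho(\ug(\by),\ug'(\by))]$. The functions $J_c(\ug)$ and $J_c^*$ are continuous in $(c,\ug)$. So $\mathcal{S}$ is the projection of a closed set, and it is analytic.

For the first claim we argue as in \cite{DGZ93}. Let $\mathcal{O}_j$ be the set of $c$ such that $\{J_c<J_c^*+\varepsilon\}$ has diameter less than $2^{-j}$ for some $\varepsilon>0$. This set is open. It is also dense: if $\ug$ is given by Theorem~\ref{aux4} for $J_c$ and $\delta$, then $c+2\delta\varrho(\bu,\ug(\by))$ belongs to $\mathcal{O}_j$. For $c\in\bigcap_j\mathcal{O}_j$, minimizing sequences are Cauchy, and so $c\in\mathcal{S}$.

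Now suppose $c\notin\mathcal{S}$, and subtract a constant so that $J_c^*=0$. For $j\in\N$, let $\ug^j$ be given by Theorem~\ref{aux4} with $\delta=2^{-j}$, and put
\begin{align}
c_j\coloneqq c+2^{-j}\varrho(\bu,\ug^j(\by))-J_c(\ug^j),\qquad c_\infty\coloneqq c. \nonumber
\end{align}
Then $c_j\to c_\infty$ uniformly. Each $c_j$ has optimal cost $0$, which is attained if and only if $j<\infty$.

Let $\bar\N=\N\cup\{\infty\}$ be the one-point compactification. Both $\sK^\N$ and $\sK^\N\times\bar\N^\N$ are homeomorphic to $\sK$ \cite[Theorem~7.4]{Kec95}. We may therefore let the team choose a sequence $\bu^0,\bu^1,\ldots$ of joint actions, and let Agent~$N$ choose in addition a point $z\in\bar\N^\N$. Fix positive summable weights $w_\sigma$ on the finite sequences in $\N$. For a tree $T$, define
\begin{align}
c^T\coloneqq\sum_{k\in\N}2^{-k}c_{z_k}(x,\bu^k)+\sum_{\sigma\notin T}w_\sigma1_{\{z\text{ extends }\sigma\}}. \nonumber
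\end{align}
The indicators are continuous on $\bar\N^\N$, so $T\mapsto c^T$ is a continuous map into $\mathcal{C}$. As $z$ is not random, every term has non-negative expectation. The choice $z=(\infty,\infty,\ldots)$ shows that the optimal cost is $0$. It is attained if and only if some $z$ with only finite coordinates makes the second sum vanish, that is, if and only if $T$ has an infinite branch. Theorem~\ref{aux2} completes the proof.
\end{proof}

\section{The Existence Problem for LQG Dynamic Teams}\label{sec4}

In this section we transfer Theorem~\ref{main1} to LQG teams. The difficulty is that exact nonlinear constraints must be enforced by a strictly convex quadratic cost. We start from a team whose optimal policies form a large non-convex set that can be described exactly. We then add non-negative terms that select a subset of it.

\subsection{The Gaussian Test Channel}

The lower bound in the next lemma is classical \cite{Gob65,BaBa87}. We also need the cases of equality.

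\begin{lemma}\label{channel}
Let $g$, $s$, $v$ be independent random vectors, with $s$ and $v$ standard Gaussian in $\R^d$. Let $a\in\R^d$ be a measurable function of $(g,s)$, and let $\hat s$ be a measurable function of $(g,a+v)$. Then
\begin{align}
E\bigl[\tfrac14|a|^2+|\hat s-s|^2\bigr]\geq\tfrac34d. \nonumber
\end{align}
If equality holds, then $a=O(g)s$ almost surely for a measurable orthogonal matrix $O(g)$. Conversely, every such $a$ gives equality with $\hat s=O(g)^{\top}(a+v)/2$.
\end{lemma}

\begin{proof}
The converse is a direct computation. For the rest, we condition on $g$ and assume that the cost is finite. Put $y=a+v$, $P=E|a|^2/d$, and $\Delta=E|\hat s-s|^2/d$. By the maximum entropy property of the Gaussian law, the mutual information satisfies
\begin{align}
\frac d2\log\frac1\Delta\leq I(s;y)\leq\frac d2\log(1+P). \nonumber
\end{align}
Equality on the left requires that $s$ given $y$ have law $N(\hat s(y),\Delta I)$. Equality on the right requires that $y$ have law $N(0,(1+P)I)$. It follows that
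\begin{align}
\frac P4+\Delta\geq\frac P4+\frac1{1+P}\geq\frac34. \nonumber
\end{align}
If equality holds, then $P=1$, $\Delta=1/2$, and both laws are as just described. Writing the joint density of $(s,y)$ in two ways, we find that for almost every $(s,y)$
\begin{align}
\tfrac12|s|^2+\tfrac12|y-a(s)|^2=\tfrac14|y|^2+|s-\hat s(y)|^2. \nonumber
\end{align}
Choose affinely independent points $y^0,\ldots,y^d$ at which this holds for almost every $s$. By subtraction, each $\langle y^j-y^0,a(s)\rangle$ is affine in $s$, and hence so is $a(s)$. Since $y$ has law $N(0,2I)$, we get $a=Os$ with $O$ orthogonal. Finally, $O(g)=E[as^{\top}\mid g]$ is measurable.
\end{proof}

\subsection{Polynomial Constraints in an LQG Team}

Fix $m\geq1$. The state is the standard Gaussian vector $x=(g,s,v,v')$, where $g=(g',g'')\in\R^5\times\R^5$ and $s,v,v'\in\R^{6m}$. Agent~1 observes $(g,s)$ and chooses $u_1=(a,a')\in\R^{6m}\times\R^{6m}$. Agents~2 and~3 observe $(g,a+v)$ and $(g,a'+v')$, respectively. Let
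\begin{align}
c^0\coloneqq\tfrac14|a|^2+|u_2-s|^2+\tfrac14|a'|^2+|u_3-s|^2. \nonumber
\end{align}

Given linear functions $y$ and $z$ of $(x,u_1)$, the \emph{checker} $y\to z$ is a further agent who observes $y$, takes an action $u$, and adds the charge $|u-z|^2$ to the cost. It is \emph{satisfied} if its charge vanishes almost surely. This can be achieved if and only if $z$ is almost surely a measurable function of $y$.

We split vectors in $\R^{6m}$ into halves, as in $s=(s^+,s^-)$. Let $\Lambda\coloneqq\mathrm{diag}(I_3,2I_3,\ldots,mI_3)$. Let $e\in\R^{6m}$ be the vector for which $e^+$ consists of $m$ copies of $(1,0,0)$ and $e^-=0$. Define
\begin{align}
\zeta\coloneqq\langle e,s\rangle,\qquad r\coloneqq\frac m2(a-a')^+\in(\R^3)^m, \nonumber
\end{align}
and introduce the three checkers
\begin{align}
(g,s^+)&\to a^+, \label{k1}\\
(g,s^--\Lambda s^+)&\to a^--\Lambda a^+, \label{k2}\\
(g,\zeta)&\to a-a'. \label{k3}
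\end{align}

\begin{proposition}\label{register}
Every policy has $E[c^0]\geq9m$. If equality holds and (\ref{k1})--(\ref{k3}) are satisfied, then $r=\nu(g)\zeta$ almost surely for a measurable $\nu:\R^{10}\to\Sph^m\cup\{0\}$. Conversely, every measurable $\nu:\R^{10}\to\Sph^m$ arises from such a policy.
\end{proposition}

\begin{proof}
Lemma~\ref{channel} with $d=6m$ gives the bound, and in the case of equality it gives $a=O(g)s$ and $a'=O'(g)s$. For a fixed matrix $W$, a vector of the form $V(g)s$ is almost surely a function of $(g,Ws)$ if and only if $V(g)$ almost surely vanishes on the kernel of $W$. We apply this to the three checkers.

By (\ref{k1}), $O$ is block triangular. Being orthogonal, it equals $\mathrm{diag}(O_+,O_-)$. By (\ref{k2}), $O_-\Lambda=\Lambda O_+$, and so $\Lambda^2=O_+^{\top}\Lambda^2O_+$. Thus $O_+$ commutes with $\Lambda^2$ and consists of $m$ orthogonal diagonal blocks of size three. In particular, $O_+e^+\in\Sph^m$. By (\ref{k3}), $O^{\top}O'$ fixes the hyperplane $e^\perp$ pointwise. Hence either $O'=O$ and $r=0$, or
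\begin{align}
O'=O\bigl(I-\tfrac2mee^{\top}\bigr) \label{reflect}
\end{align}
and $r=O_+e^+\zeta$.

For the converse, let the $j$th block of $O_+$ be the reflection that exchanges $(1,0,0)$ and $\nu_j(g)$, or the identity if these coincide. Take $O_-=O_+$, define $O'$ by (\ref{reflect}), and use the decoders of Lemma~\ref{channel}.
\end{proof}

A cost term $|Mr-\mu\zeta|^2$ now imposes the affine equations $M\nu=\mu$ on the unit vectors $\nu_1,\ldots,\nu_m$. The next lemma shows that such equations are general enough. We write $\nu_{j1}$ for the first coordinate of $\nu_j$.

\begin{lemma}\label{spheres}
Let $S\subset[-1,1]^k$ be a semialgebraic set defined with rational coefficients. There are $m>k$, a rational matrix $M$, and a rational vector $\mu$ such that $\nu\mapsto(\nu_{11},\ldots,\nu_{k1})$ maps
\begin{align}
\bigl\{\nu\in\Sph^m: M\nu=\mu,\ \nu_{k+1,1}\neq0\bigr\} \nonumber
\end{align}
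onto $S$. This map has a measurable right inverse.
\end{lemma}

\begin{proof}
Within the cube, write $S$ as a finite union of sets $\{P_j=0,P_{j1}>0,\ldots,P_{jl}>0\}$, where the polynomials are rational and $|P_{ji}|\leq1$ on the cube. A point of the cube lies in $S$ if and only if there are $\omega_1,\ldots,\omega_l\in[-1,1]$ with $\omega\coloneqq\omega_1\cdots\omega_l\neq0$ and
\begin{align}
\prod_j\Bigl(P_j^2+\sum_i(P_{ji}-\omega_i^2)^2\Bigr)=0. \nonumber
\end{align}
Introduce a variable for each monomial up to a sufficiently high degree. All variables range over $[-1,1]$, and the conditions become $\omega\neq0$, one affine equation, and finitely many equations of the form $XY=Z$.

Represent each variable as the first coordinate of its own unit vector, listing the original $k$ variables first and $\omega$ next. For each equation $XY=Z$, require two more unit vectors to have the form
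\begin{align}
\Bigl(\frac{X+Y}4,\frac{Z-1}4,W\Bigr),\qquad\Bigl(\frac{X-Y}4,\frac{Z+1}4,W\Bigr) \nonumber
\end{align}
with a common $W$. These requirements are affine. The squared norms of the two vectors differ by $(XY-Z)/4$, and their first two coordinates are at most $1/2$ in absolute value. So the requirements can be met if and only if $XY=Z$. A measurable right inverse is obtained by using the first admissible index $j$ and non-negative square roots throughout.
\end{proof}

\subsection{Undecidability of the Existence of Team-Optimal Policies}

We can now prove the main result of the paper.

\begin{theorem}\label{main3}
For every $\Sigma^1_1$ set $A\subset\N$, there are two-stage LQG teams $\mathcal{T}_n$, $n\in\N$, with thirteen agents and rational matrices, that have the following properties.
\begin{itemize}
\item[(a)] The teams have the same dimensions and observations. Their costs differ only in one entry of $F$, which equals $-2^{-n}$ after a fixed linear change of coordinates in the state.
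\item[(b)] The optimal cost of $\mathcal{T}_n$ is an integer that does not depend on $n$.
\item[(c)] $\mathcal{T}_n$ has an optimal policy if and only if $n\in A$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Construction.} Consider the static team of Section~\ref{static}. For $p\in(0,1)^5$, let $X(p)$ be the static state whose angles $(t,\alpha,\beta,z)$ are $(p_1,\ldots,p_4)$ and whose label $(\theta,i)$ is read from $p_5$ by cutting $(0,1)$ into equal intervals. Code all labels and actions by rational numbers in $[0,1]$. The two static observations are then piecewise affine functions $Y_1(p)$ and $Y_2(p)$ with values in unit cubes, where we pad with zeros if necessary. Let $\varphi:(0,1)^5\to\R^5$ be the diffeomorphism that applies $\xi\mapsto1/(1-\xi)-1/\xi$ to each coordinate.

Let $S$ be the set of tuples $(\tau,p,p',p'',w_1,w_2,b_1,b_2)$ such that $\tau\in(0,1]$, the points $p,p',p''$ lie in $(0,1)^5$, each $b_j$ is an action of static Agent~$j$, and
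\begin{gather}
\varphi(p)+\varphi(p')=\varphi(p''), \label{s1}\\
w_1=Y_1(p),\quad w_2=Y_2(p),\quad c_\tau(X(p),b_1,b_2)=0. \label{s2}
\end{gather}
This set is semialgebraic with rational coefficients. Take $m$, $M$, and $\mu$ from Lemma~\ref{spheres}, and write $\omega$ for the variable $\nu_{k+1,1}$. We denote by $r[p]$ the coordinates of $r$ in the positions that $p$ occupies in $\nu$, and similarly for the other variables.

To the six agents of Proposition~\ref{register} we add the seven checkers
\begin{gather}
(g',\zeta)\to r[p],\qquad(g'',\zeta)\to r[p'], \nonumber\\
(g'+g'',\zeta)\to r[p''], \label{k4}\\
(r[p],\zeta)\to g', \label{k5}\\
(g,r[\omega])\to\zeta, \label{k6}\\
(r[w_j],\zeta)\to r[b_j],\quad j=1,2. \label{k7}
\end{gather}
The cost of $\mathcal{T}_n$ is the sum of the ten charges and
\begin{align}
c^0+|Mr-\mu\zeta|^2+\bigl(r[\tau]-2^{-n}\zeta\bigr)^2. \label{cost}
\end{align}
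It is a sum of squares of rational linear forms. At $x=0$ it vanishes only if all actions vanish, so $G$ is injective. Only $u_1$ enters the observations, and only the coefficient of $\zeta$ in the last square depends on $n$. Taking $\zeta$ as one of the state coordinates gives (a). By Proposition~\ref{register}, $J^*\geq9m$.

\emph{The optimal cost.} Let $(\gamma_1,\gamma_2)$ be a static policy satisfying (\ref{approx}). Put $\tau=2^{-n}$,
\begin{align}
p=\varphi^{-1}(g'),\quad p'=\varphi^{-1}(g''),\quad p''=\varphi^{-1}(g'+g''), \nonumber
\end{align}
and $w_j=Y_j(p)$. If $p_1\geq2^{-K}$, let $b_j=\gamma_j(w_j)$. Otherwise, let $(b_1,b_2)$ be the first pair with zero cost at $X(p)$; such a pair exists because every test accepts some tuple. This defines a measurable map from $\R^{10}$ to $S$. Lift it to $\nu(g)$ by Lemma~\ref{spheres}, and realize $r=\nu(g)\zeta$ by Proposition~\ref{register}.

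Then (\ref{cost}) has expectation $9m$. Since $\omega\neq0$ and $\zeta\neq0$ almost surely, all checkers other than (\ref{k7}) can be satisfied. Each checker in (\ref{k7}) recovers $w_j$ by division and plays $\gamma_j(w_j)\zeta$, so its charge is at most $\zeta^21_{\{p_1<2^{-K}\}}$. Letting $K\to\infty$, we obtain $J^*=9m$, which proves (b). If $n\in A$, we use instead the static policy whose cost vanishes whenever $t>0$. Then all charges vanish, and the resulting policy is optimal.

\emph{An optimal policy implies $n\in A$.} Suppose that a policy has cost $9m$. Then $E[c^0]=9m$ and all other terms vanish almost surely. By Proposition~\ref{register}, $r=\nu(g)\zeta$. Denote by $\tau,p,\ldots,b_2,\omega$ the corresponding coordinates of $\nu(g)$. The last two terms of (\ref{cost}) give $M\nu=\mu$ and $\tau=2^{-n}$. In particular $\nu\neq0$, and so $\nu\in\Sph^m$. On the event $\omega=0$, the checker (\ref{k6}) observes only $g$, which is independent of $\zeta$. Hence this event is null. By Lemma~\ref{spheres}, $(\tau,p,\ldots,b_2)\in S$ almost surely.

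As $\zeta$ is independent of $g$, Fubini's theorem lets us fix a nonzero value of $\zeta$ at which the checkers in (\ref{k4}), (\ref{k5}), and (\ref{k7}) are exact for almost every $g$. The three checkers in (\ref{k4}) then show that $p$, $p'$, and $p''$ are measurable functions of $g'$, $g''$, and $g'+g''$, respectively. By (\ref{s1}) and Proposition~\ref{aux5}, $\varphi(p)$ is an affine function of $g'$. By (\ref{k5}), $g'$ is a function of $p$, so this affine map is invertible. Therefore $\varphi(p)$ is a nondegenerate Gaussian vector, and the law of $p$ is equivalent to Lebesgue measure on $(0,1)^5$.

Finally, (\ref{k7}) gives measurable maps $\gamma_j$ with $b_j=\gamma_j(w_j)$ almost surely. We may take their values in the static action sets. By (\ref{s2}),
\begin{align}
c_{2^{-n}}\bigl(X(p),\gamma_1(Y_1(p)),\gamma_2(Y_2(p))\bigr)=0 \nonumber
\end{align}
for Lebesgue almost every $p$. Thus $(\gamma_1,\gamma_2)$ is optimal for the static team, and $n\in A$ by Theorem~\ref{main1}.
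\end{proof}

\begin{corollary}\label{cor}
There is a computable sequence of two-stage LQG teams with thirteen agents and rational matrices of fixed size for which the existence of an optimal policy is $\Sigma^1_1$-complete. Consequently, no arithmetical condition on the matrices of such teams is necessary and sufficient for existence. Every team in the sequence has an optimal policy after independent nondegenerate Gaussian noise is added to each observation.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{main3} to a $\Sigma^1_1$-complete set $A$. An arithmetical criterion would make $A$ arithmetical, contrary to Theorem~\ref{aux2}. The last claim is Theorem~\ref{aux1}.
\end{proof}

\begin{remark}
Arithmetical conditions include rank conditions and the solvability of finite systems of polynomial equations and inequalities, such as algebraic Riccati equations and linear matrix inequalities. They also include the convergence or boundedness of any real sequence that is computable from the data. By Corollary~\ref{cor}, no finite combination of such tests characterizes existence for LQG teams. By Theorem~\ref{main1}, the same holds for the static teams of Section~\ref{static}.
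\end{remark}

\section{Conclusion}\label{conc}

We studied the existence of optimal policies for teams in which observations may be noiseless. Existence was shown to be $\Sigma^1_1$-complete for a family of static teams with two agents and finite action sets, and for a family of two-stage LQG teams with thirteen agents. The known sufficient conditions can therefore not be extended to an arithmetical characterization in either class. For static structures with an uninformed agent and Cantor action sets, a Borel characterization of the costs admitting an optimal policy exists only when every cost admits one. We have not tried to minimize the number of agents in the LQG construction, and we do not know whether existence is decidable for LQG teams with two agents.

\end{document}
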